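# ON THE PRICE OF ALMOST SURE CONVERGENCE IN THE $L_2$-NORM FOR ARBITRARY DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f_n$ be any sequence of estimators of a density $f$ on the line, with root mean square $L_2$ error at most $(1+o(1))n^{-\alpha}$. We determine the best almost sure bound that can be guaranteed for a modification of $f_n$. Assume that $f\in L_{1+\kappa}$ and $E(\log^+|X|)^\gamma<\infty$, where $1<\kappa\le\infty$, $\gamma>1$ and $0<2\alpha<1-1/\kappa$. The answer is $n^{-\alpha}$ if $2\alpha\le(1-1/\gamma)(1-1/\kappa)$, and $[e\log\log n/(2\alpha n)]^\alpha$ otherwise. Both bounds are sharp in the worst case, constants included. One modification attains them without knowledge of $\alpha$, $\gamma$ or $\kappa$. In the first case its error also obeys the same bound in every moment norm. Nothing is assumed about the smoothness of $f$ or the form of $f_n$.

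*Key Phrases:* Almost sure rates; Law of the iterated logarithm; Density estimation; Reverse hypercontractivity.

## 1. Introduction.

Let $X,X_1,X_2,\dots$ be independent with a square integrable density $f$ on the real line. Let $f_n$ be an estimator of $f$ computed from $X_1,\dots,X_n$, and write $\|\cdot\|$ for the $L_2$-norm. Most results on $\|f_n-f\|$ concern its *mean square*. Someone who follows a single growing sample needs an *almost sure* (a.s.) rate. We ask how much of the first kind of rate can be kept in the second.

For kernel estimators, a.s. convergence was studied by Nadaraya (1973). Cheng and Serfling (1979) used moments of high order to convert mean square rates $n^{-\alpha}$ into a.s. rates $n^{-\alpha+\epsilon}$, under smoothness and tail restrictions. Much finer results for kernels followed, among them the a.s. optimality of cross-validation (Stone (1984)) and a law of the iterated logarithm (Giné and Mason (2004)). Birgé (2014) treats estimators built from approximating models, and Ma, Verchand and Samworth (2024) determine the effect of the confidence level in several specific minimax problems.

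For an arbitrary estimator, the standard method is to compute it on disjoint blocks and then take a median or validate (Nemirovsky and Yudin (1983), Schapire (1990), Minsker (2015)). This gives the a.s. order $(\log\log n/n)^\alpha$. We know of no earlier result that decides when this loss is necessary.

We find that it is governed by a logarithmic moment. Let $1<\kappa\le\infty$ and $\gamma>1$, and put

$$\zeta=(1-1/\gamma)(1-1/\kappa).$$

Suppose that $f\in L_{1+\kappa}$, $E(\log^+|X|)^\gamma<\infty$, $0<2\alpha<1-1/\kappa$ and $\limsup n^{2\alpha}E\|f_n-f\|^2\le1$. From the sequence $\{f_n\}$ alone we construct estimators $f_n^*$ for which, almost surely,

$$
\|f_n^*-f\|\le(1+o(1))\times
\begin{cases}
n^{-\alpha}, & 2\alpha\le\zeta,\\[4pt]
\left(\dfrac{e\log\log n}{2\alpha n}\right)^{\alpha}, & 2\alpha>\zeta .
\end{cases}
\tag{$*$}
$$

Under these hypotheses neither line can be improved by any factor less than 1. Thus, on this scale of conditions, either nothing is lost or the full iterated logarithm is lost. For bounded densities the critical order of the moment is $\gamma=1/(1-2\alpha)$.

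The question bears on the estimation of functionals such as $\int f^2$. To obtain a central limit theorem, a Berry–Esséen rate and a.s. fluctuation bounds for plug-in estimates, Cheng and Serfling needed, respectively,

$$\text{(A)}\quad n^{1/2}\|f_n-f\|^2\to_p0,$$

$$\text{(B)}\quad P(n^{1/2}\|f_n-f\|^2>a_n)=O(a_n),$$

$$\text{(C)}\quad n^{1/2}\|f_n-f\|^2=o(g(n))\ \text{ a.s.},$$

with $a_n\to0$ and $g(n)\to\infty$. When $\zeta\ge\frac12$, we shall see that (A) for any $f_n$ gives (C) for $f_n^*$, even with $g\equiv1$.

Our basic tool is Theorem 1, a finite sample inequality that controls the upper tail of the error of a new estimator by the lower tail of the error of the given one. Theorem 2 contains $(*)$, along with results on moments and on (B). Theorem 3 shows that $(*)$ is sharp. Theorem 4 shows that a logarithm in Theorem 1 is needed even for bounded densities on a fixed interval.

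The a.s. bounds are asserted for $f_n^*$ and not for $f_n$. The function $f_n^*$ is nonnegative with integral at most 1. Its construction is explicit but is not computationally efficient.

## 2. Properties of $\|f_n^*-f\|$.

We shall evaluate $f_n$ on many artificial samples, each made of true observations and a few points drawn from a fixed law, and then aggregate the results.

An estimator based on $n$ observations is a Borel map from $\mathbb R^n$ to $L_2$. We use versions that are jointly measurable in the data and the argument. Let $F$ be the law of $X$. Write $Fu=\int uf$, and $F_mu$ for the average of $u$ over $m$ observations. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$E\exp\{sm(F_m-F)u\}\le\exp\{ms^2Fu^2\}\qquad\text{if }|su|\le1. \tag{1}$$

Let $\Pi$ be the projection of $L_2$ onto the closed convex set $\{g\ge0,\ \int g\le1\}$, which contains $f$. Put $[g]_M=\min(\Pi g,M)$ and $b_M=\|(f-M)^+\|$. Pointwise, $|[g]_M-f|\le\max(|\Pi g-f|,(f-M)^+)$. Hence

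$$\|[g]_M-f\|^2\le\|g-f\|^2+b_M^2,\qquad \|[g]_M\|^2\le M. \tag{2}$$

If $f\in L_{1+\kappa}$ with $1<\kappa<\infty$, then

$$b_M^2\le M^{1-\kappa}\int_{f>M}f^{1+\kappa}=o(M^{1-\kappa}),\qquad M\to\infty. \tag{3}$$

The first lemma measures the gain from occasionally having a spare observation.

**LEMMA 1.** *Let $0<\epsilon\le1$, $D\ge2$ and $0<p\le\epsilon/(8D)$. Let $h,h'$ be independent and identically distributed in $[a,ae^D]$, where $a>0$. Then*

$$\Big[(1-\epsilon)Eh^{-p}+\epsilon E\Big(\frac{h+h'}2\Big)^{-p}\Big]\,Eh^p\le1 .$$

PROOF. By homogeneity take $a=1$. Put $\Delta=\log(h/h')$. Since $p|\Delta|\le pD\le1/8$,

$$Eh^{-p}\,Eh^p=E\cosh(p\Delta)\le1+\tfrac34p^2E\Delta^2 .$$

Let $\Gamma=Eh^{-p}-E((h+h')/2)^{-p}$ and $u=p\log\cosh(\Delta/2)$, so that $0\le u\le pD/2$. We have

$$\tfrac12(h^{-p}+h'^{-p})\ge(hh')^{-p/2},\qquad \tfrac12(h+h')=(hh')^{1/2}\cosh(\Delta/2).$$

With $1-e^{-u}\ge ue^{-u}$, these give

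$$\Gamma\ge E\{(hh')^{-p/2}(1-e^{-u})\}\ge e^{-3pD/2}Eu\ge\tfrac34Eu .$$

For $x\ge0$, integration of $\tanh x\ge x/(1+x)$ yields $\log\cosh x\ge x^2/(2+2x)$. Thus $u\ge p\Delta^2/(8D)$, and so $\epsilon\Gamma\ge\frac34p^2E\Delta^2$. The expression in the lemma equals $Eh^{-p}Eh^p-\epsilon\Gamma Eh^p$. As $Eh^p\ge1$, it is at most 1. □

The next result is a reverse hypercontractive inequality. For such inequalities and their tensorization see Borell (1982) and Mossel, Oleszkiewicz and Sen (2013). Resampling from a dominating measure in place of the true law appears in Liu, van Handel and Verdú (2020). Here the spare observations allow us to use only one artificial point on average. For a Markov kernel $Q$ we write $QG(x)=\int G(y)Q(x,dy)$.

**LEMMA 2.** *Let $\mu$ be a probability measure, $n\ge2$ and $1\le m\le n$. There is a Markov kernel $Q$ from $\mathbb R^{n+m}$ to $\mathbb R^n$, depending only on $n,m,\mu$, with the following property. Suppose that $L\ge1$, that $F\le L\mu$ on a Borel set $S$, and that*

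$$0<p\le\frac{m}{8n\log(n^3L)} .$$

*Then every positive Borel function $G$ on $\mathbb R^n$ that is bounded away from $0$ and $\infty$ satisfies*

$$E\{QG(X_1,\dots,X_{n+m})^{-p}\}\int_{S^n}G^p\,dF^n\le4 .$$

PROOF. We may assume $F(S)>0$. Put $\epsilon=m/n$ and $D=\log(n^3L)>2$. Let $Z=(\xi,X,X')$ have independent components, with $\xi$ Bernoulli($\epsilon$) and $X,X'$ of law $F$. Define

$$K(Z,\cdot)=\Big(1-\frac1n\Big)\Big[(1-\xi)\delta_X+\xi\,\frac{\delta_X+\delta_{X'}}2\Big]+\frac1n\,\mu .$$

Let $c=(1-1/n)^{-p}(1+e^{1/8}n^{-2})$. We claim that, for independent copies $Z_i$ of $Z$ and functions $G$ of $k$ variables,

$$E\{K^{\otimes k}G(Z_1,\dots,Z_k)^{-p}\}\int_{S^k}G^p\,dF^k\le c^k. \tag{4}$$

For $k=1$, normalize $G$ so that $\int_SG\,dF=1$. Then $\int G\,d\mu\ge1/L$. Set $a=1/(nL)$ and $h=\min(\max(G,a),n^2)$. The values of $h$ lie in $[a,ae^D]$, and $h\le G+a$. Therefore

$$KG(Z)\ge(1-1/n)\big[(1-\xi)h(X)+\tfrac12\xi\,(h(X)+h(X'))\big].$$

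Lemma 1 gives $E(KG)^{-p}\le(1-1/n)^{-p}/Fh^p$. Moreover $G^p\le h^p+n^{2p-2}G$ and $Fh^p\ge a^p$, so

$$\int_SG^p\,dF\le Fh^p+n^{2p-2}\le(1+e^{pD}n^{-2})Fh^p .$$

This proves (4) for $k=1$.

For the induction step, let $\mathcal H(V)=1/E(1/V)$ be the harmonic mean of a positive variable $V$. By the Cauchy–Schwarz inequality, $\mathcal H(V)=\min\{E(w^2V):Ew=1\}$, so $\mathcal H$ is superadditive. Given a function $G$ of $k+1$ variables, put

$$V_y=\big[K^{\otimes k}G(y,\cdot)\big](Z_2,\dots,Z_{k+1})^p .$$

Apply in turn the case $k=1$ conditionally on $Z_2,\dots,Z_{k+1}$, superadditivity, and the induction hypothesis:

$$E(K^{\otimes(k+1)}G)^{-p}\le\frac{c}{\mathcal H(\int_SV_y\,F(dy))}\le\frac{c}{\int_S\mathcal H(V_y)F(dy)}\le\frac{c^{k+1}}{\int_{S^{k+1}}G^p\,dF^{k+1}} .$$

Thus (4) holds for all $k$. Since $p\le1/16$ and $n\ge2$, we have $c^n\le4^{1/16}\exp(e^{1/8}/2)<2$.

When $\sum_{i\le n}\xi_i\le m$, the kernel $K^{\otimes n}$ involves at most $n+m$ observations. Use $X_1,\dots,X_n$ for the first entries, and $X_{n+1},X_{n+2},\dots$ successively for the second entries where $\xi_i=1$. Let $Q$ be the average of the resulting kernels over the law of $(\xi_i)$ given $\sum\xi_i\le m$. This event has probability at least $\frac12$, because an integer mean of a binomial law is also a median (Kaas and Buhrman (1980)). Jensen's inequality now gives $E(QG)^{-p}\le2E(K^{\otimes n}G)^{-p}$. □

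The aggregation step is a form of $Q$-aggregation (Dai, Rigollet and Zhang (2012)), which Bellec (2017) adapted to densities. For versions with an entropy penalty see Mourtada, Vaškevičius and Zhivotovskiy (2023). We give the proof because we need a general prior and an unbounded $f$.

**LEMMA 3.** *Let $\{g_y\}$ be a jointly measurable family with $0\le g_y\le M$ and $\int g_y\le1$. Let $\pi$ be a probability law for $y$, and put $\beta=m/(12M)$. There is an estimator $\hat g$, based on $m$ observations and depending measurably on $\pi$, such that for every density $f\in L_2$,*

$$Ee^{\beta\|\hat g-f\|^2}\le e^{\beta b_M^2/6}\Big/\int e^{-\beta\|g_y-f\|^2}\pi(dy).$$

PROOF. For $h\in L_2$ put $l_h(y)=\langle h,g_y\rangle+\frac12\|g_y\|^2-2F_mg_y$. Let $\hat g$ minimize

$$\tfrac12\|h\|^2+\beta^{-1}\log\int e^{-\beta l_h}\,d\pi .$$

This function of $h$ is differentiable and strongly convex, so it has a unique minimizer. The minimizer is measurable, being a limit of approximate minimizers from a countable dense set. Vanishing of the gradient means that $\hat g=\int g_y\,d\hat\rho$, where $d\hat\rho\propto e^{-\beta l_{\hat g}}d\pi$.

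Introduce the nonrandom quantities

$$d\rho\propto e^{-\beta\|g_y-f\|^2}d\pi,\qquad \bar g=\int g_y\,d\rho,\qquad u_y=g_y-\bar g .$$

Write $\mathrm{KL}$ for relative entropy with respect to $\pi$. By the Gibbs variational principle,

$$\int l_{\hat g}\,d\hat\rho+\mathrm{KL}(\hat\rho)/\beta\le\int l_{\hat g}\,d\rho+\mathrm{KL}(\rho)/\beta .$$

After expanding the squares, this reads

$$\|\hat g\|^2-2F_m\hat g+\tfrac12\!\int\!\|u_y\|^2d\hat\rho+\frac{\mathrm{KL}(\hat\rho)}\beta\le\|\bar g\|^2-2F_m\bar g+\tfrac12\!\int\!\|u_y\|^2d\rho+\frac{\mathrm{KL}(\rho)}\beta .$$

Put $Y_y=2(F_m-F)u_y-\frac12\|u_y\|^2$. Since $\|\bar g-f\|^2+\int\|u_y\|^2d\rho=\int\|g_y-f\|^2d\rho$, we obtain

$$
\begin{aligned}
\beta\|\hat g-f\|^2&\le\Big[\beta\!\int\!\|g_y-f\|^2d\rho+\mathrm{KL}(\rho)\Big]+\Big[\beta\!\int\! Y_y\,d\hat\rho-\mathrm{KL}(\hat\rho)\Big]\\
&\le-\log\int e^{-\beta\|g_y-f\|^2}d\pi+\log\int e^{\beta Y_y}d\pi ,
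\end{aligned}
$$

again by the variational principle. Now $|u_y|\le M$ and $f\le M+(f-M)^+$, so

$$Fu_y^2\le M\|u_y\|^2+M\|u_y\|b_M\le\tfrac32M\|u_y\|^2+\tfrac12Mb_M^2 .$$

Inequality (1) with $s=1/(6M)$ gives $Ee^{\beta Y_y}\le e^{\beta b_M^2/6}$. The lemma follows by Fubini's theorem. □

We combine Lemmas 2 and 3, taking for $\mu$ the law with density $\frac12(1+|x|)^{-2}$. The tails of $f$ then enter through

$$W(x)=\log^+\{2(1+|x|)^2f(x)\}.$$

**THEOREM 1.** *Let $f_n$ be any estimator based on $n\ge2$ observations, and let $1\le m\le n$ and $M>0$. There is an estimator $T=T_{n,m,M}$, based on $n+2m$ observations, with the following property. For every density $f\in L_2$ and every $\ell\ge0$, the number*

$$\lambda=\frac{m^2}{96Mn(\ell+3\log n)}$$

*satisfies*

$$E\{e^{\lambda\|T-f\|^2}\}\cdot E\{e^{-\lambda\|f_n-f\|^2};\ \max_{i\le n}W(X_i)\le\ell\}\le4e^{2\lambda b_M^2}. \tag{5}$$

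*In particular, if $P(\|f_n-f\|\le r)\ge\delta>0$ and $nP(W(X)>\ell)\le\delta/2$, then*

$$P(\|T-f\|^2>r^2+2b_M^2+t/\lambda)\le(8/\delta)e^{-t},\qquad t\ge0. \tag{6}$$

PROOF. For $y\in\mathbb R^n$ let $g_y=[f_n(y)]_M$, where $f_n(y)$ is the estimate computed from the sample $y$. Let $T$ be the estimator of Lemma 3, applied to the last $m$ observations with $\pi=Q((X_1,\dots,X_{n+m}),\cdot)$.

Put $G(y)=e^{-\beta\|g_y-f\|^2}$, which is bounded away from 0 by (2), and put $p=\lambda/\beta<1$. By Lemma 3 and Jensen's inequality,

$$E\{e^{\lambda\|T-f\|^2}\mid X_1,\dots,X_{n+m}\}\le e^{\lambda b_M^2/6}(QG)^{-p}.$$

Lemma 2 applies with $L=e^\ell$ and $S=\{W\le\ell\}$. By (2),

$$G(y)^p\ge e^{-\lambda b_M^2}e^{-\lambda\|f_n(y)-f\|^2},$$

and (5) follows. Under the additional hypotheses the second factor in (5) is at least $\frac12\delta e^{-\lambda r^2}$. Markov's inequality then gives (6). □

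To dispose of the parameters $m$ and $M$, we use a penalized hold-out rule to choose from a list of estimators.

**LEMMA 4.** *For each $n$ let $\mathcal G_n$ be a nonempty list of at most $2n^3$ estimators based on $X_1,\dots,X_n$, and put $d_n=\min_{g\in\mathcal G_n}\|g-f\|$. For large $N$ let $N'=N-\lfloor N/\log N\rfloor$. There are estimators $f_N^*$ based on $X_1,\dots,X_N$, with $\|f_N^*\|^2\le N$, such that*

$$P\Big(\|f_N^*-f\|^2>\frac{1+\epsilon}{1-\epsilon}\,d_{N'}^2+N^{-\eta}\Big)=O(N^{-k})$$

*whenever $f\in L_{1+\kappa}$, $1<\kappa\le\infty$, $\eta<1-1/\kappa$, $0<\epsilon<1$ and $k>0$.*

PROOF. A bounded density belongs to every $L_{1+\kappa}$, so we may take $\kappa<\infty$. Put $m=N-N'$ and $\Lambda=(\log N)^2$. Form all candidates $g_j=[g]_{M_j}$ with $g\in\mathcal G_{N'}$ and $M_j\in\{1,\dots,N\}$. Let $f_N^*$ be the first candidate that minimizes

$$\|g_j\|^2-2F_mg_j+M_j\Lambda/m ,$$

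where $F_m$ uses the last $m$ observations.

Condition on $X_1,\dots,X_{N'}$ and write $e_j=\|g_j-f\|$. Let $g_0$ be the candidate formed from a best member of $\mathcal G_{N'}$ with $M_0=\lceil N^{1/\kappa}\rceil$. For a given $j$, set $v=g_j-g_0$ and $\bar M=\max(M_0,M_j)$. Then $|v|\le\bar M$, and

$$Fv^2=\int v^2g_0+\int v^2(f-g_0)\le\bar M(\|v\|^2+\|v\|e_0)\le4\bar M(e_0^2+e_j^2).$$

By (1) with $s=\epsilon/(8\bar M)$,

$$P\big(2(F_m-F)v>\epsilon(e_0^2+e_j^2)+\bar M\Lambda/m\big)\le e^{-\epsilon\Lambda/16}.$$

Hence, outside an event of probability at most $2N^4e^{-\epsilon\Lambda/16}$, the selected index $j$ satisfies

$$e_j^2+M_j\Lambda/m\le e_0^2+M_0\Lambda/m+\epsilon(e_0^2+e_j^2)+(M_0+M_j)\Lambda/m .$$

That is, $(1-\epsilon)e_j^2\le(1+\epsilon)e_0^2+2M_0\Lambda/m$. Finally $e_0^2\le d_{N'}^2+b_{M_0}^2$ by (2). The nonrandom terms $b_{M_0}^2$ and $M_0\Lambda/m$ are $o(N^{-\eta})$, by (3) and the choice of $M_0$. □

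We come to the main result. A positive function $r$ is regularly varying of index $-\alpha$ if it is measurable and $r(cx)/r(x)\to c^{-\alpha}$ as $x\to\infty$, for each $c>0$. The convergence is then locally uniform in $c$.

**THEOREM 2.** *For every sequence of estimators $\{f_n\}$ there is a sequence $\{f_n^*\}$ with the following properties. Let $1<\kappa\le\infty$, let $f\in L_{1+\kappa}$ be a density, and let $r$ be regularly varying of index $-\alpha$, where $0<2\alpha<1-1/\kappa$. Suppose that, for some $0\le C<\infty$,*

$$\limsup_n E\|f_n-f\|^2/r(n)^2\le C^2. \tag{7}$$

(i) *With no restriction on the tails of $f$,*

$$\limsup_n\frac{\|f_n^*-f\|}{r(n/\log\log n)}\le\Big(\frac e{2\alpha}\Big)^{\alpha}C\qquad a.s.$$

(ii) *Suppose also that $E(\log^+|X|)^\gamma<\infty$ for some $\gamma>1$, and that $n^{-\zeta}=O(r(n)^2)$, where $\zeta=(1-1/\gamma)(1-1/\kappa)$. Then*

$$\limsup_n\frac{\|f_n^*-f\|}{r(n)}\le C\quad a.s.,\qquad \limsup_n\frac{E\|f_n^*-f\|^k}{r(n)^k}\le C^k\quad(k>0).$$

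*If $2\alpha<\zeta$, then moreover $P(\|f_n^*-f\|>cr(n))=O(n^{-k})$ for all $c>C$ and $k>0$.*

*In part* (ii), *condition* (7) *may be weakened to*

$$\liminf_nP(\|f_n-f\|\le cr(n))>0\quad\text{for every }c>C. \tag{8}$$

PROOF. Let $\mathcal G_N$ consist of two kinds of estimators:

- the block estimators $f_n(X_{i+1},\dots,X_{i+n})$, with $0\le i<i+n\le N$;
- the estimators $T_{n,m,M}(X_1,\dots,X_{n+2m})$ of Theorem 1, with $n+2m\le N$ and $M\in\{1,\dots,N\}$.

There are at most $2N^3$ of them. Define $f_N^*$ by Lemma 4, and put $f_N^*=0$ for the finitely many $N$ not covered. The construction uses only $\{f_n\}$.

Take $2\alpha<\eta<1-1/\kappa$ in Lemma 4. Then $N^{-\eta}$ is negligible compared with both $r(N)^2$ and $r(N/\log\log N)^2$, and $N'/N\to1$. The exceptional events have probability $O(N^{-k})$ for every $k$, and on them the error is at most $N^{1/2}+\|f\|$. Since $\epsilon$ is arbitrary, it suffices to prove each assertion with $d_N$ in place of $\|f_N^*-f\|$.

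The lists increase with $N$, so $d_N$ is nonincreasing. Let $\theta>1$ and $N_j=\lfloor\theta^j\rfloor$. For every $\rho$ that is regularly varying of index $-\alpha$, it follows that

$$\limsup_Nd_N/\rho(N)\le\theta^\alpha\limsup_jd_{N_j}/\rho(N_j). \tag{9}$$

(i) Fix $c>C$. The first $N_j$ observations contain $J_j=\lceil\theta(\log\log N_j)/(2\alpha)\rceil$ disjoint blocks of size $n_j=\lfloor N_j/J_j\rfloor$. For large $j$, by (7) and Markov's inequality, the error on any one block exceeds $ce^\alpha r(n_j)$ with probability at most $e^{-2\alpha}$. By independence,

$$P(d_{N_j}>ce^\alpha r(n_j))\le e^{-2\alpha J_j}\le(\log N_j)^{-\theta},$$

and this is summable. Also $r(n_j)\sim(\theta/(2\alpha))^\alpha r(N_j/\log\log N_j)$. Apply the Borel–Cantelli lemma and (9), and let $c\downarrow C$ and $\theta\downarrow1$.

(ii) Markov's inequality shows that (7) implies (8), so assume only (8). Given $c>C$, choose $c_0\in(C,c)$ and $0<\epsilon<\frac14$ with $c_0(1-2\epsilon)^{-\alpha}<c$. There is $\delta\in(0,1)$ such that $P(\|f_n-f\|\le c_0r(n))\ge\delta$ for all large $n$. Define

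$$q(u)=\min\{\ell\ge0:P(W(X)>\ell)\le u\},\qquad \ell_N=q\Big(\frac\delta{2N}\Big),\qquad s_N=\frac{\ell_N+3\log N}{N^{1/\gamma}} .$$

The logarithmic moment and $Ef(X)=\|f\|^2<\infty$ imply that $\int_0^1q(u)^\gamma du=EW(X)^\gamma<\infty$. Since $q$ is nonincreasing, $uq(u)^\gamma$ tends to 0 with $u$ and is summable along geometrically decreasing sequences. Thus

$$s_N\to0,\qquad\sum_js_{N_j}^\gamma<\infty. \tag{10}$$

Take $m=\lfloor\epsilon N\rfloor$ and $n=N-2m$. Take $M=\lceil N^{(1-1/\gamma)/\kappa}\rceil$ if $\kappa<\infty$, and $M=\lceil\|f\|_\infty\rceil$ if $\kappa=\infty$. For large $N$ the estimator $T_{n,m,M}$ belongs to $\mathcal G_N$. With $\ell=\ell_N$ in Theorem 1, and using (3) when $\kappa<\infty$, we have

$$b_M^2=o(N^{-\zeta}),\qquad 1/\lambda=O(MN^{1/\gamma-1}s_N)=O(s_NN^{-\zeta}).$$

In particular $c_0^2r(n)^2+2b_M^2\le c^2r(N)^2$ eventually. By (6) there is a constant $A$ such that, for all large $N$ and all $t\ge0$,

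$$P\big(d_N^2>c^2r(N)^2+As_NN^{-\zeta}t\big)\le Ae^{-t}. \tag{11}$$

Since $s_NN^{-\zeta}=o(r(N)^2)$ and $c>C$ is arbitrary, integration of (11) gives the assertion on moments. If $2\alpha<\zeta$, the choice $t=(\log N)^2$ gives the assertion on probabilities.

Finally, let $\tau>0$ and take $t=\tau/(As_N)$. The right side of (11) is then $O(s_N^\gamma)$, which is summable along $N_j$ by (10). So, almost surely,

$$d_{N_j}^2\le c^2r(N_j)^2+\tau N_j^{-\zeta}\quad\text{for all large }j.$$

Use (9), and let $\tau\downarrow0$, $c\downarrow C$ and $\theta\downarrow1$. □

REMARK. Let $f\in L_{1+\kappa}$ and $E(\log^+|X|)^\gamma<\infty$, with $\zeta\ge\frac12$. For bounded $f$ it is enough that $E(\log^+|X|)^2<\infty$. Property (A) for $f_n$ gives (8) with $r(n)=n^{-1/4}$ and $C=0$. Hence $n^{1/2}\|f_n^*-f\|^2\to0$ a.s., which is (C) with $g\equiv1$.

If $\|f_n-f\|=O_p(n^{-\alpha})$ with $\frac12<2\alpha<\zeta$, then $f_n^*$ also satisfies (B), with $a_n=Bn^{1/2-2\alpha}$ and $B$ sufficiently large. For $\alpha=s/(2s+1)$ this gives the limiting exponent $(s-\frac12)/(2s+1)$ in Theorem 2 of Cheng and Serfling, whatever the form of $f_n$. □

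We turn to lower bounds. As in Antos, Györfi and Kohler (2000), a single unfavorable density is obtained by randomizing infinitely many signs. We also let a rare observation encode the unknown signs. A device of that kind was used for another purpose by Ben-David, Bie, Kamath and Lechner (2023).

A *cell* of length $v$, height $H$ and sign $\sigma\in\{-1,1\}$ is an interval of length $v$ on which $f=H(1+\sigma\psi)$. Here $\psi$ equals $1$ on the left half, $-1$ on the right half, and $0$ elsewhere. The probability $Hv$ of a cell does not depend on its sign.

**LEMMA 5.** *Suppose that a random density $f$ has $U$ disjoint cells of length $v$ and height $H$, whose signs are independent and fair. For every fixed $g\in L_2$ and $x>0$,*

$$P\big(\|g-f\|^2\le H^2v(U-x)\big)\le e^{-x/2}.$$

PROOF. Put $c_i=\langle g,\psi_i\rangle/(Hv)$. Bessel's inequality gives $\|g-f\|^2\ge H^2v\sum(c_i-\sigma_i)^2$. Also

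$$Ee^{-(c_i-\sigma_i)^2/2}=e^{-1/2}e^{-c_i^2/2}\cosh c_i\le e^{-1/2}.$$

Multiply over $i$ and apply Markov's inequality. □

**THEOREM 3.** *Let $0<\alpha<\frac12$. In each of the following cases there are a class $\mathcal F$ of densities and estimators $f_n$ that satisfy*

$$\limsup_nn^{2\alpha}\sup_{f\in\mathcal F}E\|f_n-f\|^2\le1 \tag{12}$$

*and have the stated properties.*

(i) *Let $\gamma>1$, $1<\kappa\le\infty$ and $2\alpha>(1-1/\gamma)(1-1/\kappa)$. The class $\mathcal F$ is bounded in $L_{1+\kappa}$, and $\sup_{\mathcal F}E(\log^+|X|)^\gamma<\infty$. For every sequence of estimators $\{g_n\}$ there is $f\in\mathcal F$ with*

$$\limsup_n\Big(\frac n{\log\log n}\Big)^\alpha\|g_n-f\|\ge\Big(\frac e{2\alpha}\Big)^\alpha\qquad a.s.$$

(ii) *The densities in $\mathcal F$ are bounded by $2$ and vanish outside $[0,1]$. For every sequence of estimators $\{g_n\}$ there is $f\in\mathcal F$ with $\limsup_nn^\alpha\|g_n-f\|\ge1$ a.s.*

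PROOF. Indices run over $j\ge j_0$, with $j_0$ sufficiently large. Put

$$p_j=1/j!,\qquad a_j=(ep_j/(2\alpha))^\alpha .$$

We first check that

$$\limsup_nn^{2\alpha}\sum_ja_j^2e^{-np_j}\le1. \tag{13}$$

The expression in (13) equals $\sum_j\phi(np_j)$, where $\phi(x)=(ex/(2\alpha))^{2\alpha}e^{-x}$. This function has maximum $\phi(2\alpha)=1$, and is at most a constant times $\min(x,1/x)^{2\alpha}$. Since $p_j/p_{j+1}\to\infty$, the terms other than one minimizing $|\log(np_j)|$ have sum $o(1)$. This proves (13).

(i) If $\kappa=\infty$, put $\omega=2\alpha$. Otherwise choose $\omega$ with

$$\max(2\alpha,\,1-1/\gamma)<\omega<\min\big(1,\ 2\alpha/(1-1/\kappa)\big),$$

which the hypothesis permits. In both cases $\gamma(1-\omega)<1$. Define

$$w_j=p_j^\omega,\qquad H_j=a_j^2/w_j\ge1,\qquad n_j=\lceil p_j^{-1}\log j\rceil,\qquad D_j=\lceil j^3n_jw_j\rceil .$$

Choose disjoint intervals $I_j\subset[0,1]$ of length $w_j/H_j$. Divide $I_j$ into $D_j$ equal cells of height $H_j$, with an arbitrary vector of signs $\sigma^j$. Thus $I_j$ has probability $w_j$.

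Starting at 1, lay out consecutive intervals $B_j$ of length $2^{D_j}$. Label the unit subintervals of $B_j$ by the possible values of $\sigma^j$. Let $f=p_j$ on the subinterval labelled by the actual $\sigma^j$, and $f=0$ on the rest of $B_j$. Spread the remaining mass $1-\sum(w_j+p_j)$ uniformly over $[-1,0]$. Let $\mathcal F$ consist of all the densities so obtained.

We verify the moment conditions. If $\kappa=\infty$, the heights $H_j$ are all equal, so $\mathcal F$ is uniformly bounded. If $\kappa<\infty$, then

$$\int f^{1+\kappa}\le1+\sum_j w_j(2H_j)^\kappa<\infty,$$

because $\omega+\kappa(2\alpha-\omega)>0$. On $B_j$ we have $\log x=O(j^4p_j^{\omega-1})$. Hence $E(\log^+|X|)^\gamma$ is at most a constant times $\sum j^{4\gamma}p_j^{1-\gamma(1-\omega)}$, which is finite.

An observation in $B_j$ reveals $\sigma^j$. If the sample contains one, let $f_n$ equal $f$ on $I_j\cup B_j$. Otherwise let $f_n=H_j$ on $I_j$ and $f_n=0$ on $B_j$. Elsewhere $f$ is known, and we set $f_n=f$. Then

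$$E\|f_n-f\|^2=\sum_j(a_j^2+p_j^2)(1-p_j)^n\le\sum_ja_j^2e^{-np_j}+\frac1n ,$$

and (12) follows from (13).

Now let all the signs be independent and fair. Let $E_j$ be the event that none of $X_1,\dots,X_{n_j}$ falls in $B_j$. Then $P(E_j)=(1-p_j)^{n_j}\sim1/j$. For $i<j$,

$$P(E_i\cap E_j)=(1-p_i-p_j)^{n_i}(1-p_j)^{n_j-n_i}\le P(E_i)P(E_j).$$

Pairwise nonpositively correlated events with a divergent sum of probabilities occur infinitely often a.s. (Erdős and Rényi (1959)). So infinitely many $E_j$ occur.

Let $U_j$ be the number of cells of $I_j$ that contain none of $X_1,\dots,X_{n_j}$. By Markov's inequality,

$$P(D_j-U_j>D_j/j)\le jn_jw_j/D_j\le j^{-2}.$$

Thus $U_j/D_j\to1$ a.s. On $E_j$, the likelihood $\prod_{i\le n_j}f(X_i)$ does not involve the signs of these empty cells. Given $X_1,\dots,X_{n_j}$, those signs therefore remain independent and fair. Lemma 5, applied conditionally with $H^2v=a_j^2/D_j$, gives

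$$P\big(E_j,\ \|g_{n_j}-f\|^2\le a_j^2(U_j-j)/D_j\big)\le e^{-j/2}. \tag{14}$$

As $j/D_j\to0$, the Borel–Cantelli lemma shows that $\limsup_j\|g_{n_j}-f\|/a_j\ge1$ a.s. Since $\log\log n_j\sim\log j$,

$$a_j\sim\Big(\frac{e\log\log n_j}{2\alpha n_j}\Big)^\alpha .$$

By Fubini's theorem, the required inequality holds a.s. for almost every fixed choice of the signs.

(ii) Choose disjoint intervals $I_j\subset[0,1]$ of length $a_j^2$. Divide $I_j$ into $D_j=\lfloor a_j^2/p_j\rfloor$ equal cells of height 1, with arbitrary signs, and let $f=1$ on the rest of $[0,1]$. Each cell of $I_j$ has probability at least $p_j$ and asymptotic to $p_j$.

An observation in a cell reveals its sign, since it falls in the half where $f=2$. Let $f_n=f$ on the occupied cells, and $f_n=1$ on the rest of $[0,1]$. Its mean square error is at most $\sum a_j^2e^{-np_j}$, so (12) holds.

Randomize the signs as before. Take $n_j=\lceil2\alpha/p_j\rceil$, and again let $U_j$ count the cells of $I_j$ that are empty at time $n_j$. Then $EU_j/D_j\to e^{-2\alpha}$. The indicators of emptiness are nonpositively correlated, so $\operatorname{Var}U_j\le D_j$. Since $\sum1/D_j<\infty$, Chebyshev's inequality gives $U_j/D_j\to e^{-2\alpha}$ a.s. Inequality (14) now holds with $E_j$ omitted. Hence, almost surely,

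$$\liminf_jn_j^{2\alpha}\|g_{n_j}-f\|^2\ge\lim_jn_j^{2\alpha}a_j^2e^{-2\alpha}=1 .$$

Fubini's theorem again supplies a fixed $f$. □

Theorems 2 and 3 establish $(*)$ and its sharpness. We add a finite sample complement. For densities on $[0,2]$ bounded by 2, we may take $m=n$, $M=2$ and $\ell=\log36$ in (6). A failure probability of order $e^{-t}$ then costs $O(t\log n/n)$ in squared error. The factor $\log n$ is unavoidable.

**THEOREM 4.** *Let $R$ be a positive integer. For all sufficiently large $n$ and all integers $1\le k\le n^{1/3}$, there is a class $\mathcal F$ of densities on $[0,2]$, bounded by $2$, with two properties. Some estimator based on $n$ observations equals $f$ with probability at least $\frac34$, for every $f\in\mathcal F$. Yet every estimator $g$ based on $Rn$ observations satisfies*

$$\max_{f\in\mathcal F}P\Big(\|g-f\|^2\ge\frac{k\log n}{64Rn}\Big)\ge e^{-17Rk}.$$

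PROOF. We encode the signs by the code of Reed and Solomon (1960). Put $\nu=\lfloor\frac12\log_2n\rfloor$ and $D=k\nu$. For large $n$ we have $\nu\ge\frac12\log n$ and $2^\nu\ge2k$. Identify the vectors $\sigma$ of $D$ signs with the polynomials of degree less than $k$ over the field with $2^\nu$ elements. Fix distinct field elements $z_1,\dots,z_{2k}$.

Choose in $[1,2]$ disjoint intervals of length $4/n$, indexed by the pairs $(i,z)$ with $i\le2k$ and $z$ in the field. They fit because their total length is at most $8n^{-1/6}$. Let $f=1$ on the $2k$ intervals $(i,\sigma(z_i))$, and $f=0$ on the rest of $[1,2]$. In $[0,1-8k/n]$ place $D$ cells of height 1 and length $v=1/(8Rn)$, with signs $\sigma$. Let $f=1$ on the rest of that interval, and $f=0$ everywhere else.

A sample of size $n$ misses on average at most $2ke^{-4}$ of the $2k$ intervals. With probability at least $1-2e^{-4}>\frac34$ it therefore meets at least $k$ of them. These determine the polynomial $\sigma$, and hence $f$.

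Now take $\sigma$ uniform, and let $E_0$ be the event that none of $Rn$ observations falls in $[1,2]$. Then

$$P(E_0)=(1-8k/n)^{Rn}\ge e^{-16Rk}.$$

Given $E_0$, the expected number of observations in the cells is at most $2RnDv=D/4$. So at least $D/2$ cells are empty with conditional probability at least $\frac12$. Given such data, the signs of the empty cells are independent and fair. Lemma 5 with $x=D/4$ then gives $\|g-f\|^2\ge vD/4$ with probability at least $1-e^{-D/8}\ge\frac34$. Since $vD/4\ge k\log n/(64Rn)$ and $\frac38>e^{-1}$, the result follows. □

We close by comparing the rates for a bounded density and the familiar root mean square rate $n^{-2/5}$. The moment method of Cheng and Serfling gives the a.s. rate $n^{-2/5+\epsilon}$ for their kernel estimators. The block method gives the order $(\log\log n/n)^{2/5}$, starting from any estimator. Theorem 2 gives $n^{-2/5}$ with the original constant, again from any estimator, as soon as $E(\log^+|X|)^5<\infty$. By Theorem 3, no smaller exponent can replace 5.

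One case remains incomplete. When $1-1/\kappa\le2\alpha<1$, a median of block estimators still achieves the order $(\log\log n/n)^\alpha$, and Theorem 3(i) shows that this order cannot be improved. Lemma 4 is not strong enough in that range, and we have not determined the best constant there.

## REFERENCES

[1] Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* 83, 91–100.

[2] Bellec, P. C. (2017). Optimal exponential bounds for aggregation of density estimators. *Bernoulli* 23, 219–248.

[3] Ben-David, S., Bie, A., Kamath, G. and Lechner, T. (2023). Distribution learnability and robustness. *Adv. Neural Inf. Process. Syst.* 36.

[4] Birgé, L. (2014). Model selection for density estimation with $L_2$-loss. *Probab. Theory Related Fields* 158, 533–574.

[5] Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180, 225–234.

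[6] Cheng, K. F. and Serfling, R. J. (1979). On Rates of Convergence in the $L_2$-Norm of Nonparametric Probability Density Estimates. Florida State University Statistics Report M506 (ONR Technical Report No. 139).

[7] Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *Ann. Statist.* 40, 1878–1905.

[8] Erdős, P. and Rényi, A. (1959). On Cantor's series with convergent $\sum1/q_n$. *Ann. Univ. Sci. Budapest. Eötvös Sect. Math.* 2, 93–109.

[9] Giné, E. and Mason, D. M. (2004). The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator. *Bernoulli* 10, 721–752.

[10] Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34, 13–18.

[11] Liu, J., van Handel, R. and Verdú, S. (2020). Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* 2, 103–163.

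[12] Ma, T., Verchand, K. A. and Samworth, R. J. (2024). High-probability minimax lower bounds. arXiv:2406.13447.

[13] Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* 21, 2308–2335.

[14] Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 1062–1097.

[15] Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2023). Local risk bounds for statistical aggregation. *Proc. 36th Conference on Learning Theory.*

[16] Nadaraya, E. A. (1973). On convergence in the $L_2$-norm of probability density estimates. *Theor. Prob. Applic.* 18, 808–811.

[17] Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

[18] Reed, I. S. and Solomon, G. (1960). Polynomial codes over certain finite fields. *J. Soc. Indust. Appl. Math.* 8, 300–304.

[19] Schapire, R. E. (1990). The strength of weak learnability. *Machine Learning* 5, 197–227.

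[20] Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* 12, 1285–1297.
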